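# DIRECTIONAL DIFFERENTIABILITY OF A CONTINUAL MAXIMUM FUNCTION: A PROOF FROM ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## PREFACE

Demyanov and Zabrodin found the directional derivative of the maximum of a nonsmooth function over a moving compact set. In their theorem the set moves continuously and allows first-order approximation. The function is continuous, directionally differentiable at the maximizers and Lipschitzian near them. Convergent sequences of maximizers approach their limits at a linear rate.

We prove this theorem by passing to the limit in a single inequality. The proof uses no lemmas and omits one of the three original conditions. It also shows that the supremum in the formula is attained.

## 1. INTRODUCTION

The differentiation of maximum functions goes back to Danskin [2] for a fixed feasible set. Moving sets were studied by Demyanov [3], Hogan [4], and Borisenko and Minchenko [5], among others. Gauvin and Janin [6] and Bonnans and Shapiro [7] relate the derivative to Lipschitzian behavior of the solutions. More recently, Bai and Ye [8] have estimated upper and lower Dini derivatives for smooth data, and Benko and Mehlitz [9] have treated subderivatives of nonsmooth marginal functions through a calculus of tangent cones.

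The closest work is that of Demyanov and Zabrodin [1], whose main theorem we reprove. Their argument has four parts:

- a bound on the lower limit of the difference quotient, using feasible directions;
- an extension of this bound to the closure of those directions, under a separate condition;
- an appeal to the continuity of the maximum function;
- a bound on the upper limit.

We instead compare a maximizer with *the feasible point nearest to a given ray*. The comparison is one inequality. At order zero it says that the limit of the maximizers solves the unperturbed problem. At order one it says that their limiting velocity solves the linearized problem, which is the theorem.

The simplification lies in this arrangement, and the tools are classical. Feasible rays, the extraction of a limiting velocity and the Lipschitz estimate all appear in [1]; for the last, see also [10]. That limits of maximizers are maximizers is the basic principle of epi-convergence [11, Chapter 7]. Describing tangent directions by distances is also standard [7]. We know of no simpler proof under the hypotheses of [1], although we have not checked the monograph [12] for one. No result from these references is used in the proof.

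## 2. AUXILIARY RESULTS

We keep the setting of [1]. Fix $x_0\in E_n$, a unit vector $g\in E_n$ and a closed ball $S$ of positive radius centered at $x_0$. For $x\in S$, let $G(x)$ be a nonempty closed subset of a fixed bounded open set $B\subset E_m$. Let $\phi$ be continuous on $S\times B$, and put

$$f(x)=\max_{y\in G(x)}\phi(x,y),\qquad R(x)=\{y\in G(x)\mid \phi(x,y)=f(x)\}.$$

For $y\in G(x_0)$, put

$$\gamma(y)=\{v\in E_m\mid y+\alpha v\in G(x_0+\alpha g)\text{ for all small }\alpha\ge 0\},\qquad \Gamma(y)=\operatorname{cl}\gamma(y).$$

Given a sequence $\alpha_k\to+0$, we always write $x_k=x_0+\alpha_k g$. The standing assumptions are as follows.

(a) $G$ is continuous at $x_0$ in the Hausdorff metric.

(b) $G$ *allows first-order approximation*: whenever $\alpha_k\to+0$, $y_k\in G(x_k)$ and $y_k\to\bar y$, we have

$$y_k=\bar y+\alpha_kq_k+o(\alpha_k),\qquad \bar y\in G(x_0),\quad q_k\in\Gamma(\bar y).$$

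(c) For all $y\in R(x_0)$ and $q\in E_m$, the following limit exists and is finite:

$$D(y,q)\equiv\frac{\partial\phi(x_0,y)}{\partial[g,q]}=\lim_{\alpha\to+0}\frac{\phi(x_0+\alpha g,\,y+\alpha q)-\phi(x_0,y)}{\alpha}.$$

Three further conditions are imposed in [1]. Condition 1 is a semicontinuity requirement on $D(y,\cdot)$, which we shall not need. The other two keep their numbers.

**Condition 2.** If the points in (b) satisfy $y_k\in R(x_k)$, then the sequence $\{q_k\}$ is bounded.

**Condition 3.** The function $\phi$ is Lipschitzian near $\{x_0\}\times R(x_0)$.

**Theorem 1.** *Under (a)–(c) and Conditions 2 and 3, the function $f$ has a finite derivative at $x_0$ in the direction $g$, given by*

$$\frac{\partial f(x_0)}{\partial g}=\sup_{y\in R(x_0)}\ \sup_{q\in\Gamma(y)}D(y,q).\tag{1}$$

*Some pair $(y,q)$ attains the right-hand side.*

*Proof.* Take any sequence $\alpha_k\to+0$ and any $y_k\in R(x_k)$. Pass to a subsequence on which the bounded sequence $y_k$ converges, and then, by (b) and Condition 2, to one on which $q_k$ converges. Since $\Gamma(\bar y)$ is closed,

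$$y_k=\bar y+\alpha_k\bar q+o(\alpha_k),\qquad \bar y\in G(x_0),\quad \bar q\in\Gamma(\bar y).\tag{2}$$

For $y\in R(x_0)$ and $q\in E_m$, let $u_k$ be a point of $G(x_k)$ nearest to $y+\alpha_kq$. Then

$$\phi(x_k,u_k)\le\phi(x_k,y_k)=f(x_k).\tag{3}$$

*Order zero.* By (a), $u_k\to y$. Hence (3) gives $f(x_0)\le\phi(x_0,\bar y)$, that is, $\bar y\in R(x_0)$.

*Order one.* Let $q\in\Gamma(y)$. For each $v\in\gamma(y)$ and all large $k$, the point $y+\alpha_kv$ lies in $G(x_k)$, so $\|u_k-y-\alpha_kq\|\le\alpha_k\|v-q\|$. Since $v$ can be arbitrarily close to $q$,

$$u_k=y+\alpha_kq+o(\alpha_k).\tag{4}$$

By Condition 3, deleting the remainders in (2) and (4) changes the values of $\phi$ in (3) by $o(\alpha_k)$. By (c), inequality (3) therefore reads

$$f(x_0)+\alpha_kD(y,q)+o(\alpha_k)\ \le\ f(x_0)+\alpha_kD(\bar y,\bar q)+o(\alpha_k)\ =\ f(x_k).$$

The inequality shows that $(\bar y,\bar q)$ attains the right-hand side of (1). The equality shows that $[f(x_k)-f(x_0)]/\alpha_k$ tends to this value. Every sequence $\alpha_k\to+0$ has such a subsequence, so (1) follows. ∎

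**Remark 1.** The nearest point $u_k$ does the work of the first three parts of the argument in [1]. It supplies the competitors and handles $\Gamma(y)$ directly, so no suprema over $\gamma(y)$ and $\Gamma(y)$ need to be compared. It also gives $\bar y\in R(x_0)$ without prior knowledge that $f$ is continuous. The fourth part is now the right-hand side of (3).

Omitting Condition 1 simplifies the proof but does not enlarge the class of problems, because Condition 3 makes $D(y,\cdot)$ Lipschitzian.

**Remark 2.** The proof identifies the exact hypothesis needed in place of Condition 2. Assume only (a)–(c) and Condition 3. Then the conclusion of Theorem 1, including attainment, holds if and only if every sequence $\alpha_k\to+0$ has a subsequence admitting a point $\bar y$ and points $y_k\in G(x_k)$ with

$$\|y_k-\bar y\|=O(\alpha_k),\qquad \phi(x_k,y_k)=f(x_k)+o(\alpha_k).\tag{5}$$

For sufficiency, (b) and (5) yield (2) along a further subsequence. Then (3) holds up to $o(\alpha_k)$, which affects neither passage to the limit. For necessity, let $(y,q)$ attain (1) and take $\bar y=y$, $y_k=u_k$. Relation (4) does not depend on Condition 2, and it gives $\phi(x_k,u_k)=f(x_0)+\alpha_kD(y,q)+o(\alpha_k)=f(x_k)+o(\alpha_k)$.

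Hypotheses on approximate solutions similar to (5) are familiar for smooth data [7, Chapter 4].

## 3. QUASIDIFFERENTIABLE CASE

Suppose that $\phi$ is quasidifferentiable at $[x_0,y]$ for each $y\in R(x_0)$. This means that there are convex compact sets $\underline\partial\phi(x_0,y)$ and $\overline\partial\phi(x_0,y)$ in $E_{n+m}$ such that, for every $\eta\in E_{n+m}$,

$$\frac{\partial\phi(x_0,y)}{\partial\eta}=\max_{v\in\underline\partial\phi(x_0,y)}(v,\eta)+\min_{w\in\overline\partial\phi(x_0,y)}(w,\eta).$$

Then (c) holds. Substituting this expression into (1) gives the second theorem of [1].

**Theorem 2.** *Let $\phi$ be quasidifferentiable on $\{x_0\}\times R(x_0)$, and assume (a), (b) and Conditions 2 and 3. Then $f$ is differentiable at $x_0$ in the direction $g$, and*

$$\frac{\partial f(x_0)}{\partial g}=\sup_{y\in R(x_0)}\ \sup_{q\in\Gamma(y)}\Big\{\max_{v\in\underline\partial\phi(x_0,y)}(v,[g,q])+\min_{w\in\overline\partial\phi(x_0,y)}(w,[g,q])\Big\}.$$

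*Some pair $(y,q)$ attains the right-hand side.*

**Example 1.** Take the first example of [1]: $\phi(x,y)=x-2|y-x|$, $G(x)\equiv[-2,2]$ and $|x_0|<2$. For large $k$ the maximizer is $y_k=x_0+\alpha_kg$, so $\bar y=x_0$ and $\bar q=g$. As the proof predicts, the function $D(x_0,q)=g-2|q-g|$ is largest at $q=\bar q$, and the derivative is $g$.

**Example 2.** The second example of [1] shows that Condition 2 cannot simply be deleted. The same is true of Condition 3. Let $n=m=1$, $x_0=0$, $G(x)\equiv[-1,1]$ and

$$\phi(x,y)=\max\Big\{0,\ |x|-\frac{|y-x^2|}{|x|}\Big\}-|y|\quad(x\ne0),\qquad \phi(0,y)=-|y|.$$

Assumptions (a) and (b) hold because $G$ is constant and convex-valued. The first term of $\phi$ lies between $0$ and $|x|$, so $\phi$ is continuous. This term vanishes outside the region $0<y<2x^2$, which every ray from the origin initially avoids. Thus $\phi$ is quasidifferentiable at the origin, with $D(0,q)=-|q|$. Since $R(0)=\{0\}$ and $\Gamma(0)=E_1$, the right-hand side of (1) is $0$.

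For $0<|x|<1$, the function $\phi(x,\cdot)$ increases strictly up to $y=x^2$ and decreases strictly afterwards. Hence $R(x)=\{x^2\}$, and Condition 2 holds. But $f(x)=|x|-x^2$, whose derivative at $0$ equals $1$ in both directions $g=\pm1$.

## REFERENCES

1. V.F. Demyanov and I.S. Zabrodin. Directional Differentiability of a Continual Maximum Function of Quasidifferentiable Functions. WP-83-58, IIASA, Laxenburg, 1983.

2. J.M. Danskin. The theory of max-min, with applications. SIAM J. Appl. Math., 14, pp. 641–664, 1966.

3. V.F. Demyanov. Minimax: Directional Differentiability. Leningrad University Press, Leningrad, 1974. (In Russian)

4. W.W. Hogan. Directional derivatives for extremal-value functions with applications to the completely convex case. Operations Research, 21(1), pp. 188–209, 1973.

5. O.F. Borisenko and L.I. Minchenko. Directional differentiability of the maximum function. USSR Comput. Math. Math. Phys., 23(3), pp. 34–39, 1983.

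6. J. Gauvin and R. Janin. Directional Lipschitzian optimal solutions and directional derivative for the optimal value function in nonlinear mathematical programming. Ann. Inst. H. Poincaré Anal. Non Linéaire, S6, pp. 305–324, 1989.

7. J.F. Bonnans and A. Shapiro. Perturbation Analysis of Optimization Problems. Springer, New York, 2000.

8. K. Bai and J.J. Ye. Directional derivative of the value function for parametric set-constrained optimization problems. arXiv:2311.03604, 2023.

9. M. Benko and P. Mehlitz. Calmness and calculus: two basic patterns. arXiv:2008.07114, 2020.

10. A. Shapiro. On concepts of directional differentiability. J. Optim. Theory Appl., 66, pp. 477–487, 1990.

11. R.T. Rockafellar and R.J.-B. Wets. Variational Analysis. Springer, Berlin, 1998.

12. V.F. Demyanov and A.M. Rubinov. Constructive Nonsmooth Analysis. Peter Lang, Frankfurt, 1995.
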